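\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{defin}{Definition}[section]
\newtheorem{theo}[defin]{Theorem}
\newtheorem{corol}[defin]{Corollary}
\newtheorem{prop}[defin]{Proposition}
\newtheorem{lemma}[defin]{Lemma}
\def\dimo{\noindent\mbox{\sc proof: }}
\def\eproof{\hspace*{\fill}$\Box$\vspace{10pt}}
\def\D{\mathcal D}
\def\PP{\mathcal P}
\def\eps{\varepsilon}

\title{\sc Counting anonymous strategy-proof social choices on finite domains of strict preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let each of $n$ voters declare one of $d$ given strict preferences over a fixed finite set of alternatives. Viewing anonymous, strategy-proof social choice functions as colourings of an integer simplex, we show that, as $n$ grows, each of them can be described by at most $n^{d-1-\log_2 d+o(1)}$ bits, whatever the preferences are. We construct domains on which the number of bits needed is at least of order $n^{d-1-\lceil\log_2 d\rceil}$. The worst-case exponent is thus known to within less than one for every $d$, and exactly when $d$ is a power of two. We also find it for all $d\le 8$. For five preferences it is $3/2$, so lists of linear length, which suffice for two alternatives even with indifference, no longer suffice. If indifference is allowed, and no two alternatives are tied in every preference, the worst-case exponent is $d-2$.
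\end{abstract}

\bigskip
AMS Subject Classification: 91B14, 05A16

\section{Introduction}

Let $A$ be a finite set of at least two alternatives, and let $\D$ be a {\it domain}, that is, a set of $d$ admissible preferences over $A$. Each of the $n$ members of a society $V$ declares an element of $\D$, and a {\it social choice function} (scf) turns the declarations into an alternative. An anonymous scf sees only how many voters declare each preference. It is therefore a function on the grid
$$G=\{x\in\mathbb N_0^d : x_1+\dots+x_d=n\}.$$

With two alternatives and no indifference, an anonymous, strategy-proof scf is specified by one quota, and there are $n+2$ such functions \cite[p.~63]{M}. When indifference is admitted as a third declaration, $G$ is a triangle and the number becomes $2^{n+1}$ \cite{BRR1}. Basile, Rao and Bhaskara Rao \cite{BRR2} describe each of these functions by an {\it $\{a,b\}$-list}: at most $n+2$ integers, which record the steps of the staircase separating the two outcomes.

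\bigskip
This paper asks how short such a description can be on other finite domains, and how much of its length is due to indifference.

\bigskip
Let $N_\D(n)$ be the number of anonymous, strategy-proof scfs, and take logarithms to base $2$. An optimal description uses $\log N_\D(n)$ bits, up to rounding. We measure its growth by
$$\gamma(d)=\sup_{\D}\ \limsup_{n\to\infty}\frac{\log\log N_\D(n)}{\log n},$$
where $\D$ ranges over all domains of $d$ {\it strict} preferences on all finite sets $A$.

\begin{theo}\label{main}
For every $d\ge2$,
$$d-1-\lceil\log d\rceil\ \le\ \gamma(d)\ \le\ d-1-\log d .$$
The left inequality is an equality when $d$ is a power of two and when $d=3,6,7$. For $d=5$ both inequalities are strict, and $\gamma(5)=3/2$.
\end{theo}

The table shows the first values. Its last row gives the corresponding exponent for weak orderings, when no two alternatives are tied in all of them (Proposition \ref{weak}).
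$$
\begin{array}{l|ccccccc|c}
d&2&3&4&5&6&7&8&2^r\\ \hline
\mbox{strict preferences}&0&0&1&3/2&2&3&4&2^r-1-r\\
\mbox{indifference allowed}&0&1&2&3&4&5&6&2^r-2
\end{array}
$$
The setting of \cite{BRR2} attains the entry $1$ in the last row. Four strict preferences already attain the same exponent. To see why, let an even number of voters decide two yes/no issues by majority, a tie on an issue producing a compromise on it. Both issues are tied at $n/2+1$ points of $G$, and no voter can move the society from one of these points to another. If the double compromise comes in two versions, adjacent in every ranking, the version can be chosen freely at each of these points.

With five strict preferences, descriptions of linear length become impossible. On the domain of Theorem \ref{five}, every representation by lists of integers from $\{0,\dots,n+1\}$ must use lists of length at least $cn^{3/2}/\log n$, for some $c>0$. In the other direction, Section \ref{corners} describes every anonymous, strategy-proof scf on a strict domain by a list of {\it corners}, and bounds the length of that list. The exact value of $\gamma(d)$ remains open when $d\ge9$ is not a power of two.

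\bigskip
{\bf Comparison with previous literature.} Binary choices with indifference are represented in \cite{LP,BRR1,BRR2}. Two-valued anonymous scfs with several ways of being indifferent are put in bijection with antichains in \cite[Corollary 4.4]{BRDT}, and the easy lower bound of Proposition \ref{weak} is of that kind. Campbell, Graver and Kelly \cite{CGK} count strategy-proof scfs without requiring anonymity. On rich single-peaked domains and their generalizations \cite{M80,NP}, the onto, anonymous, strategy-proof scfs are given by a number of quotas that does not grow with $n$, so there are only polynomially many. All these results concern particular domains or ranges. We know of no earlier bound for arbitrary finite strict domains beyond the elementary exponent $d-2$ of Proposition \ref{weak}.

The grid viewpoint is taken from \cite{BRR2}. Our upper bound uses Ramsey's theorem and the Tietze--Nakajima theorem, and its last step adapts the entropy argument for separating systems \cite{K}. The domains that give the lower bounds are built for the purpose. The scfs on them are unanimous, but we do not claim that they are Pareto efficient.

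\bigskip
Section \ref{basic} translates strategy-proofness into monotonicity on $G$. Section \ref{corners} contains the upper bounds and Section \ref{examples} the examples. Theorem \ref{main} follows from Corollary \ref{upper} and Theorems \ref{general} and \ref{five}. Section \ref{comparison} treats indifference, and the two longer proofs are in the Appendix.

\section{Basic notions, notation}\label{basic}

Write $\D=\{\succsim_i: i\in I\}$, where $I=\{1,\dots,d\}$ is the set of {\it types}. The domain is {\it strict} if all its members are linear orders. For $x\in\mathbb R^I$ and $S\subseteq I$ we put $x(S)=\sum_{i\in S}x_i$ and $S^c=I\setminus S$. The grid $G$ is part of the lattice
$$\Lambda=\{x\in\mathbb Z^I: x(I)=n\}.$$
With $e_i$ denoting the unit vectors, the passage from $x$ to $x+e_i-e_j$, $i\ne j$, is a {\it move from $j$ to $i$}.

\begin{defin}
A scf $\phi:\D^V\to A$ is {\bf anonymous} if it is invariant under permutations of $V$. It is {\bf strategy-proof} if no voter, at any profile, obtains an outcome she strictly prefers by changing her own declaration. On a strict domain, it is {\bf unanimous} if it selects the top of $\succsim_i$ whenever all voters declare $\succsim_i$.
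\end{defin}

\begin{defin}
A function $f$ on a set $X\subseteq\Lambda$ is {\bf monotone} if
$$f(x+e_i-e_j)\succsim_i f(x)$$
whenever both points belong to $X$. A {\bf colouring} of $X$ is a function from $X$ to a finite set of colours that is monotone for some given linear orders $(\succsim_i)_{i\in I}$ on the colours. These orders need not be distinct.
\end{defin}

If the true profile has counts $x+e_i-e_j$ and a voter of type $i$ declares $j$, the counts become $x$. Every unilateral misreport has this form, which proves the next statement.

\begin{prop}
An anonymous scf is strategy-proof if and only if the corresponding function on $G$ is monotone.
\end{prop}

Since linear orders are antisymmetric, every colouring has the following property.
\begin{itemize}
\item[$(*)$] {\it If a sequence of moves, all to the same type, begins and ends in the same colour, then all its points have that colour.}
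\end{itemize}

\section{Monotone functions on $G$ and their corners}\label{corners}

Let $\Gamma=\{e_i-e_j: i>j\}$. For $\alpha\in\Gamma$, the point $x+\alpha$ precedes $x$ lexicographically.

\begin{defin}
A point $x$ is a {\bf corner} of a colouring $F$ of $\Lambda$ if $F(x+\alpha)\neq F(x)$ for every $\alpha\in\Gamma$.
\end{defin}

Let $\D$ be strict and let $f:G\to A$ be monotone. We first extend $f$ to a colouring $\bar f$ of $\Lambda$. A point $x\notin G$ receives as its colour the nonempty set $S=\{j:x_j<0\}$. Type $i$ gives this colour the score $|S\setminus\{i\}|-|S\cap\{i\}|$, and gives score $0$ to the elements of $A$. It ranks higher scores first, breaking ties in any way compatible with $\succsim_i$. A move to $i$ that changes the set of negative coordinates raises this score, so $\bar f$ is monotone.

Next we record the colours around each point:
$$F_f(x)=\big(\bar f(x),\ (\bar f(x+\alpha))_{\alpha\in\Gamma}\big).$$
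A move to $i$ weakly improves every entry for type $i$. Hence $F_f$ is a colouring if each type compares tuples lexicographically, and its number of colours is bounded in terms of $|A|$ and $d$. The {\bf corner list} of $f$ consists of the pairs $(x,f(x))$ such that $x\in G$ is a corner of $F_f$.

\begin{theo}\label{list}
On a strict domain, two monotone functions on $G$ with the same corner list are equal.
\end{theo}

\dimo
Suppose that $f\ne g$ have the same list, and let $x$ be the lexicographically first point of $G$ where they differ. Then $\bar f=\bar g$ at all points of $\Lambda$ preceding $x$. Since the lists agree, $x$ is a corner of neither $F_f$ nor $F_g$. So $F_f(x+\alpha)=F_f(x)$ and $F_g(x+\beta)=F_g(x)$ for some $\alpha,\beta\in\Gamma$. This gives
\begin{align*}
f(x)&=\bar f(x+\alpha)=\bar g(x+\alpha)=\bar g(x+\alpha+\beta)\\
&=\bar f(x+\alpha+\beta)=\bar f(x+\beta)=\bar g(x+\beta)=g(x),
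\end{align*}
a contradiction.
\eproof

The main task is to bound the length of the list. Put
$$\tau(3)=2,\qquad \tau(5)=5/2,\qquad \tau(6)=\tau(7)=3,\qquad \tau(d)=\log d\ \mbox{ for all other } d.$$

\begin{theo}\label{few}
For all $d\ge 2$, $m\ge1$ and $\eps>0$ there is a constant $C$ such that, for every $n\ge2$, every colouring of $\Lambda$ with at most $m$ colours has at most $Cn^{d-1-\tau(d)+\eps}$ corners in $G$.
\end{theo}

We prove this in the Appendix. There are at most $(1+|A|(n+1)^d)^\ell$ corner lists of length at most $\ell$, so the two theorems have the following consequence.

\begin{corol}\label{upper}
For every strict domain $\D$ of $d\ge2$ preferences and every $\eps>0$, we have $\log N_\D(n)=O(n^{d-1-\tau(d)+\eps})$. Hence $\gamma(d)\le d-1-\tau(d)$.
\end{corol}

\section{Strict domains with many monotone functions}\label{examples}

Our examples are built by successive {\it refinements}. Let $f$ be a colouring of $G$, and let $g$ be a colouring, with new colours, of one class $Z=\{f=a\}$. In the order of each type, replace $a$ by the new colours, placed consecutively and ranked as that type ranks them for $g$. The function equal to $g$ on $Z$ and to $f$ elsewhere is again a colouring. Indeed, moves within $Z$ are covered by the monotonicity of $g$, and all other moves by that of $f$.

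The simplest refinement is a {\it test} of whether $x(S)$ lies below, inside or above a given interval. It is monotone if the types in $S$ rank ``above'' first, ``inside'' second and ``below'' last, while the other types have the opposite ranking.

\begin{prop}\label{free}
Fix a finite set of colours, $d$ linear orders on it, and a colour $a$. There is a strict domain of $d$ preferences with the following property. If $n\ge2$ and $f$ is a colouring of $G$, for these orders, such that no move joins two points of $X=\{f=a\}$, then the domain has at least $2^{|X|-d}$ anonymous, unanimous, strategy-proof scfs for $n$ voters.
\end{prop}

\dimo
Refine $a$ into two colours. As there are no moves within $X$, all $2^{|X|}$ ways of assigning them are monotone. Now add alternatives $b_1,\dots,b_d$. Type $i$ ranks $b_i$ first and puts the other $b_j$ below all the old colours, so the $d$ orders are distinct. Change the value at each point $ne_i$ to $b_i$. A move into $ne_i$ is a move to $i$. A move out of $ne_i$ is a move to some $j\neq i$ and ends in an old colour. Thus monotonicity is kept and unanimity holds, while at most $d$ points of $X$ have been overwritten.
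\eproof

For $d=2,3$ the lower bound in Theorem \ref{main} is zero, and the constant scfs give it.

\begin{theo}\label{general}
For every $d\ge4$ there are a strict domain of $d$ preferences and $c>0$ such that, for all large $n$, the number of anonymous, unanimous, strategy-proof scfs is at least $2^{c\,n^{d-1-\lceil\log d\rceil}}$.
\end{theo}

\dimo
Let $r=\lceil\log d\rceil$. Give the types distinct binary words of length $r$, and let $S_t$ be the set of types whose $t$-th digit is $1$. The vector $(x(S_1),\dots,x(S_r))$ takes at most $(n+1)^r$ values on $G$. One of its level sets $X$ therefore has at least $\binom{n+d-1}{d-1}/(n+1)^r$ points. After $r$ successive tests, $X$ is a colour class, and neither the colours nor their rankings depend on $n$. Every move changes some $x(S_t)$, so Proposition \ref{free} applies.
\eproof

For $d=5$ this gives only the exponent $1$. One can do better by working at two scales, $n$ and $\sqrt n$.

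\begin{theo}\label{five}
There are a strict domain of five preferences and $c>0$ such that, for all large $n$, the number of anonymous, unanimous, strategy-proof scfs is at least $2^{c\,n^{3/2}}$.
\end{theo}

The construction is in the Appendix.

\section{Comparison with weak orderings}\label{comparison}

If every type is indifferent between two alternatives, then every function from $G$ to that pair is monotone. We exclude this case, and call a domain of weak orderings {\it reduced} if it has no such pair.

\begin{prop}\label{weak}
Every reduced domain of $d\ge2$ weak orderings has $\log N_\D(n)=O(n^{d-2}\log n)$. For every $d\ge3$, some reduced domain of $d$ weak orderings has $\log N_\D(n)\ge cn^{d-2}$ for some $c>0$ and all large $n$.
\end{prop}

\dimo
For each $i$ fix some $j\ne i$. The grid is covered by at most $(n+1)^{d-2}$ lines of direction $e_i-e_j$. Along each of them the $\succsim_i$-indifference class of $f(x)$ varies monotonically, so it is specified by at most $|A|$ integers from $\{0,\dots,n+1\}$. On a reduced domain, the $d$ indifference classes of $f(x)$ determine $f(x)$. This gives the upper bound.

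For the lower bound, let type $1$ have a linear order with $a\succ_1b$, let $b\succ_2a$, and let all other types be indifferent between $a$ and $b$. Further alternatives, never chosen, make the orderings distinct. Choose $a$ where $x_1>x_2$, choose $b$ where $x_1<x_2$, and choose freely between the two where $x_1=x_2$. A move to $1$ raises $x_1-x_2$ and a move to $2$ lowers it, so all these functions are monotone. The number of points of $G$ with $x_1=x_2$ is of order $n^{d-2}$.
\eproof

By Theorem \ref{main}, forbidding indifference therefore lowers the worst-case exponent by an amount between $\log d-1$ and $\lceil\log d\rceil-1$.

\section{Appendix: proofs}

\subsection{Proof of Theorem \ref{few}}

We first show that the thick parts of a colour class are convex polyhedra, bounded by hyperplanes on which some $x(S)$ is constant. We deduce that the corners in a box lie in a few thin slabs along such hyperplanes. Finally we iterate, and account for the volume lost along the way.

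The bound $m$ on the number of colours and the number $\eps\in(0,1)$ are fixed. The letter $C$ denotes constants that depend at most on $d,m,\eps$, and $S$ denotes a nonempty proper subset of $I$. We write $H$ for the affine hull of $\Lambda$, $H_0=\{v\in\mathbb R^I:v(I)=0\}$, and $|v|$ for the Euclidean norm. Lattices with different values of $n$ are translates of one another.

If $J\subseteq I$ is nonempty and the coordinates outside $J$ are frozen, a colouring of $\Lambda$ restricts to a colouring with set of types $J$, and corners remain corners.

\begin{lemma}\label{three}
A colouring of $\Lambda$ with at most three types has at most $m$ corners.
\end{lemma}

\dimo
Suppose that $x\ne x'$ are corners of the same colour. After exchanging them if necessary, $x'-x$ has exactly one positive coordinate $i$. Let $j$ be a negative coordinate. Then $x'$ is reached from $x$ by moves to $i$, and a move from $j$ can be placed either first or last. By $(*)$, both $x+e_i-e_j$ and $x'+e_j-e_i$ have the common colour. One of $\pm(e_i-e_j)$ belongs to $\Gamma$, a contradiction.
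\eproof

This settles $d=2,3$.

\bigskip
{\bf Convex cells.} We use the Tietze--Nakajima theorem (see \cite{BK}): {\it a closed, connected subset of a Euclidean space is convex if each of its points has a neighbourhood whose intersection with the set is convex.}

\begin{lemma}\label{cells}
For each $d\ge2$ there is $\rho>0$ such that, for every colouring $F$ of $\Lambda$ and every colour $a$, some closed set $\Omega_a\subseteq H$ has the following properties.
\begin{enumerate}
\item If all lattice points at distance less than $\rho$ from $x\in H$ have colour $a$, then $x\in\Omega_a$.
\item $\Omega_a$ contains no corner.
\item Let $\Pi$ be a connected component of $\Omega_a$, and put $c(\Pi,S)=\sup_{z\in\Pi}z(S)$. If $y\in\Pi$ and $x\in H\setminus\Pi$, then $y(S)\le c(\Pi,S)<x(S)$ for some $S$.
\end{enumerate}
\end{lemma}

\dimo
Let $w_S\in H_0$ be the unit vector for which $\langle v,w_S\rangle$ is a positive multiple of $v(S)$ on $H_0$. These vectors are distinct, and $w_{S^c}=-w_S$. For $R>\sqrt2$ put $\rho^2=R^2+d+1$ and
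$$K=\{v\in H_0: |v|\le\rho,\ \langle v,w_S\rangle\le R\mbox{ for all }S\}.$$
If $|v|\le\rho$ and $\langle v,w_S\rangle\ge R$, then $|v-Rw_S|^2\le d+1$. We can thus fix $R$ so large that every such $v$ satisfies:
\begin{itemize}
\item[(i)] $\langle v,w_{S'}\rangle<R$ for all $S'\ne S$;
\item[(ii)] $|v-\alpha|<|v|$ for all $\alpha=e_i-e_j$ with $\langle\alpha,w_S\rangle>0$.
\end{itemize}
Let $Z=\{z\in\Lambda:F(z)\ne a\}$ and
$$\Omega_a=\{x\in H: z-x\notin{\rm int}\,K\mbox{ for all }z\in Z\}.$$
This set is closed. Properties 1 and 2 hold because ${\rm int}\,K$ lies between the open balls of radii $R$ and $\rho$.

Fix $x\in\Omega_a$. Call $S$ {\it active} if some $z\in Z$ has $|z-x|<\rho$ and $\langle z-x,w_S\rangle=R$. We claim:
$$\mbox{\it if $z\in Z$ and $v=z-x\in K$, then $\langle v,w_S\rangle=R$ for some active $S$.}$$
If $|v|<\rho$, this follows from $v\notin{\rm int}\,K$. Suppose $|v|=\rho$, and let $T=\{i:F(z)\succ_ia\}$. If $i,j\in T$, then $F(z+e_i-e_j)\succsim_iF(z)\succ_ia$. If $i,j\notin T$, then $a\succ_jF(z)\succsim_jF(z+e_i-e_j)$, because the orders are linear. In both cases $z+e_i-e_j\in Z$.

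Suppose that all these pairs satisfied $|v_i-v_j|\le1$. Replacing the coordinates of $v$ by their means over $T$ and over $T^c$ is an orthogonal projection, and it would change each coordinate by at most $1$. Its result is $\langle v,w_T\rangle w_T$, or $0$ if $T$ is empty or equal to $I$, and so has length at most $R$. We would get $|v|^2\le R^2+d<\rho^2$.

Hence one of these pairs has $v_i-v_j<-1$. For $\alpha=e_i-e_j$ we then have $z+\alpha\in Z$ and $|v+\alpha|<|v|=\rho$. As $v+\alpha\notin{\rm int}\,K$, there is $S$ with $\langle v+\alpha,w_S\rangle\ge R$. By (ii), applied to $v+\alpha$, we have $\langle\alpha,w_S\rangle\le0$. Therefore
$$R\le\langle v+\alpha,w_S\rangle\le\langle v,w_S\rangle\le R.$$
The point $z+\alpha$ shows that $S$ is active, and the claim follows.

Now, for all $x'\in H$ sufficiently close to $x$,
\begin{equation}\label{local}
x'\in\Omega_a\iff x'(S)\le x(S)\mbox{ for every active }S.
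\end{equation}
Indeed, since $Z$ is discrete, no $z\in Z$ with $z-x\notin K$ has $z-x'\in K$. If the inequalities hold, the claim shows that each remaining $z\in Z$ has $\langle z-x',w_S\rangle\ge R$ for some $S$. If the inequality fails for an active $S$, then by (i) the point $z$ that makes $S$ active has $z-x'\in{\rm int}\,K$.

By (\ref{local}), each component $\Pi$ is open in $\Omega_a$ and locally convex. It is also closed, so it is convex. For property 3, let $y'$ be the last point of $\Pi$ on the segment from $y$ to $x$. By (\ref{local}) at $y'$, some $S$ active at $y'$ has $x(S)>y'(S)$. The inequality $z(S)\le y'(S)$ holds on $\Pi$ near $y'$, and hence on all of $\Pi$ by convexity. So $c(\Pi,S)=y'(S)$.
\eproof

{\bf Shapes.} A slab is long in some directions and short in others, so we need boxes of varying proportions. A {\it shape} on $I$ is a sequence $\sigma=(\PP_1,\PP_2,\dots)$ of partitions of $I$, called {\it levels}, each refining the previous one and eventually consisting of singletons. The levels at which $S$ is not a union of blocks form an initial segment $1,\dots,h(S)$, where $h(S)\ge0$. Put
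$$\|\sigma\|=\sum_t(d-|\PP_t|),\qquad B_\sigma=\{v\in H_0\cap\mathbb Z^I:|v(S)|\le2^{h(S)}\mbox{ for all }S\}.$$
Informally, two types that share a block at level $t$ can exchange about $2^t$ voters within $B_\sigma$.

Choose a tree on $I$ in which every block of every level spans a subtree; it can be built from the finest level to the coarsest. Its $p=d-1$ edges $\{i,j\}$ give vectors $\alpha_k=e_i-e_j$, $1\le k\le p$. Let $h_k$ be the number of levels at which the ends of edge $k$ share a block. Then $\sum_kh_k=\|\sigma\|$, and $h(S)$ is the largest $h_k$ among the edges joining $S$ to $S^c$.

Every $v\in H_0$ is uniquely $\sum_k\lambda_k\alpha_k$. Here $\lambda_k=v(S_k)$, where $S_k$ is one of the two sides of edge $k$, so $h(S_k)=h_k$. In particular $v$ is integral exactly when all $\lambda_k$ are, and $|\lambda_k|\le\sqrt d\,|v|$. For integral $v$,
$$|\lambda_k|\le2^{h_k}/p\ \mbox{ for all }k\quad\Longrightarrow\quad v\in B_\sigma\quad\Longrightarrow\quad|\lambda_k|\le2^{h_k}\ \mbox{ for all }k.$$
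Thus $|B_\sigma|$ and $|B_\sigma+B_\sigma|$ both equal $2^{\|\sigma\|}$ up to factors depending only on $d$.

If $h(S)\ge1$, a {\it cut} by $S$ replaces level $h(S)$ by its common refinement with $\{S,S^c\}$. The result is again a shape. A cut lowers $h(S)$ by one, raises no $h(S')$, and lowers $\|\sigma\|$. We write $\sigma^{S,s}$ for the result of $s$ successive cuts by $S$, and $\sigma_J$ for the shape induced on $J\subseteq I$. Padding with zeros, we have $B_{\sigma_J}\subseteq B_\sigma$.

Denote by $E$ the set of corners of a colouring, and let
$$\theta(\sigma)=\max\frac{|E\cap(x+B_\sigma)|}{|B_\sigma|},$$
the maximum being over all $x\in\Lambda$ and all colourings with at most $m$ colours. Let $\sigma'$ be a shape on $I$ or on a subset of $I$, and let $W\subseteq\Lambda$ be finite. Each point of $W$ lies in exactly $|B_{\sigma'}|$ of the sets $x+B_{\sigma'}$ with $x\in W+B_{\sigma'}$. Double counting gives
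\begin{equation}\label{avg}
|E\cap W|\le\theta(\sigma')\,|W+B_{\sigma'}|.
\end{equation}
In particular,
\begin{equation}\label{sub}
\theta(\sigma)\le C\,\theta(\sigma')\quad\mbox{whenever }B_{\sigma'}\subseteq B_\sigma,
\end{equation}
and then Lemma \ref{three} gives
\begin{equation}\label{small}
\theta(\sigma)\le C\,2^{-\|\sigma_J\|}\quad\mbox{whenever }1\le|J|\le3.
\end{equation}

The next lemma says that the density of corners drops by almost a factor of two for each cut in a suitable sequence.

\begin{lemma}\label{step}
Let $d\ge2$. There is $M=M(d,m,\eps)$ such that, if $\sigma$ has $h(S)\ge M$ for all $S$, then
$$\theta(\sigma)\le2^{-(1-\eps)s}\,\theta(\sigma^{S,s})$$
for some $S$ and some $1\le s<M$.
\end{lemma}

\dimo
By Ramsey's theorem there is $Q=Q(d,m)$ such that, whenever the $p$-element subsets of $\{1,\dots,Q\}$ are given $m$ colours, some set of $4p$ elements has all its $p$-element subsets of one colour. Let $1=s_1<\dots<s_Q$ be integers, to be chosen at the end. Take an integer $M>s_Q$ with $2^{M-s_Q}\ge4\sqrt d\,\rho$.

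Fix a colouring $F$, a point $x_0\in\Lambda$, and a corner $x\in x_0+B_\sigma$. We first find a large convex cell that comes very close to $x$. Give the set $\{r_1<\dots<r_p\}$ the colour
$$F\Big(x+\sum_{k=1}^p2^{\,h_k-s_{r_k}}\alpha_k\Big).$$
Let $q_1<\dots<q_{4p}$ be the elements given by Ramsey's theorem, and let $a$ be the common colour. Put $\delta_r=2^{-s_{q_r}}$ for $r\le4p$, and $\Delta_r=[\delta_{2r},\delta_{2r-1}]$ for $r\le2p$. The length of $\Delta_r$ is at least $\delta_{2r}$. For $0\le l\le p$ consider the real box
$$Y_l=\Big\{x+\sum_ku_k2^{h_k}\alpha_k:\ u_k\in\Delta_k\mbox{ for }k\le l,\ \ u_k\in\Delta_{p+k}\mbox{ for }k>l\Big\}.$$
Its vertices are lattice points of colour $a$. The boxes $Y_{l-1}$ and $Y_l$ differ in one factor only, so their convex hull is also a box whose vertices have colour $a$. Applying $(*)$ in the directions $\alpha_1,\dots,\alpha_p$ in turn, we see that all lattice points of this hull have colour $a$.

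In the coordinates $\lambda_k$, every side of $Y_l$ has length at least $4\sqrt d\,\rho$. Let $Y_l'$ be the concentric box with sides half as long. By Lemma \ref{cells}.1, the convex hull of $Y'_{l-1}\cup Y'_l$ lies in $\Omega_a$. So $Y'_0,\dots,Y'_p$ lie in a single component $\Pi$ of $\Omega_a$.

Put $q=q_{2p}<Q$. The box $Y'_p$ has sides at least $2^{h_k-s_q-1}$, and it lies in the box
$$Y=\Big\{x_0+\sum_k\lambda_k\alpha_k:|\lambda_k|\le2^{h_k+1}\Big\},$$
which does not depend on $x$. Hence $\Pi$ fills at least a fraction $2^{-p(s_q+3)}$ of the volume of $Y$. Call a component with this property {\it $q$-large}. Over all colours, there are at most $m2^{p(s_q+3)}$ $q$-large components.

On the other hand, a point $y\in Y'_0$ has $0\le u_k\le\delta_{2p+1}\le2^{-s_{q+1}}$ for all $k$. So $|x(S)-y(S)|\le p\,2^{h(S)-s_{q+1}}$ for every $S$. By Lemma \ref{cells}.2 we have $x\notin\Pi$. By Lemma \ref{cells}.3, for some $S$ the corner $x$ lies in the slab
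$$W(q,\Pi,S)=\{z\in x_0+B_\sigma:\ |z(S)-c(\Pi,S)|\le p\,2^{h(S)-s_{q+1}}\}.$$
Thus these slabs, with $q<Q$, $\Pi$ a $q$-large component and $c(\Pi,S)$ finite, cover all corners in $x_0+B_\sigma$.

Let $W$ be one of them, and put $s=s_{q+1}$ and $\sigma'=\sigma^{S,s}$. Every $z\in W+B_{\sigma'}$ lies in $Y$ and satisfies $|z(S)-c(\Pi,S)|\le(p+1)2^{h(S)-s}$. Choose an edge $k$ joining $S$ to $S^c$ with $h_k=h(S)$. Once the other coordinates are fixed, $\lambda_k$ has at most $(2p+3)2^{h_k-s}$ possible values. So $|W+B_{\sigma'}|\le C_1 2^{-s}|B_\sigma|$, with $C_1$ depending only on $d$. Applying (\ref{avg}) and summing over the slabs, we obtain
$$\theta(\sigma)\le C_2\max_{q<Q,\ S}\ 2^{\,ps_q-s_{q+1}}\,\theta(\sigma^{S,s_{q+1}}),$$
where $C_2\ge1$ depends only on $d$ and $m$, and not on the numbers $s_q$. It remains to choose these numbers so that $\eps s_{q+1}\ge ps_q+\log C_2$.
\eproof

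Suppose that $d\ge2$ and that the first level of $\sigma$ is $\{I\}$. Apply Lemma \ref{step} for as long as its hypothesis holds. These cuts leave the first level unchanged and lower $\|\sigma\|$, so we reach a shape with $1\le h(S)<M$ for some $S$. Make $h(S)$ further cuts by this $S$, and use (\ref{sub}) once. We have obtained a sequence of cuts, say $c$ in all, leading to a shape $\sigma^*$ whose first level is $\{S,S^c\}$, with
\begin{equation}\label{iter}
\theta(\sigma)\le C\,2^{-(1-\eps)c}\,\theta(\sigma^*).
\end{equation}

{\bf The bound for every $d$.} Define
$$\Psi(\sigma)=\sum_t\ \sum_{J\in\PP_t}\frac{|J|}{d}\log|J|.$$
Splitting a block $J$ in two lowers its contribution by at most $|J|/d$, because binary entropy is at most $1$. A cut affects only one level, so it lowers $\Psi$ by at most $1$. We show by induction on $d$ that
\begin{equation}\label{entropy}
\theta(\sigma)\le C\,2^{-(1-\eps)\Psi(\sigma)}.
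\end{equation}
For $d=1$ we have $\Psi=0$. Let $d\ge2$, and suppose first that $\PP_1\ne\{I\}$. Then
$$\Psi(\sigma)=\sum_{J\in\PP_1}\frac{|J|}{d}\,\Psi(\sigma_J),$$
so some block $J$ has $\Psi(\sigma_J)\ge\Psi(\sigma)$. Inequality (\ref{sub}) and the induction hypothesis give (\ref{entropy}). If $\PP_1=\{I\}$, apply the case just treated to $\sigma^*$, and use (\ref{iter}) together with $c+\Psi(\sigma^*)\ge\Psi(\sigma)$.

From now on let $\ell=\lceil\log n\rceil$, and let $\sigma$ be the shape whose first $\ell$ levels are $\{I\}$ and whose other levels consist of singletons. The grid $G$ lies in one translate of $B_\sigma$, and $|B_\sigma|\le Cn^{d-1}$. Since $\eps$ is arbitrary, the theorem follows from
\begin{equation}\label{goal}
\theta(\sigma)\le C\,2^{-(1-\eps)\tau(d)\ell}.
\end{equation}
As $\Psi(\sigma)=\ell\log d$, inequality (\ref{entropy}) proves (\ref{goal}) whenever $\tau(d)=\log d$.

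\bigskip
{\bf Five, six and seven types.} Take $c$, $S$ and $\sigma^*=(\PP^*_t)$ from (\ref{iter}), naming the two sides so that $|S|\ge|S^c|$. By (\ref{small}) applied to $\sigma^*$, it suffices to find $J$ with $|J|\le3$ and
$$c+\|\sigma^*_J\|\ge\tau(d)\,\ell.$$
Let $c_t$ be the number of cuts made at level $t\le\ell$, so that $c=\sum_tc_t$. The partition $\PP^*_t$ refines $\{S,S^c\}$ and has at most $2^{c_t}$ blocks. In particular $c_t\ge1$.

Case $|S|\ge4$. Choose two types of $S$ that share a block of $\sigma^*$ at the largest number of levels, and add a third type of $S$ to form $J$. If $c_t=1$, then $\PP^*_t=\{S,S^c\}$, and level $t$ contributes $2$ to $\|\sigma^*_J\|$. If $c_t=2$, then $S$ is divided into at most three blocks, so two of its types share a block. The chosen pair then does too, and level $t$ contributes at least $1$. Hence $c+\|\sigma^*_J\|\ge3\ell\ge\tau(d)\ell$.

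Case $|S|=3$. Here $d\in\{5,6\}$ and $\tau(d)=d/2$. We have $\|\sigma^*_S\|+\|\sigma^*_{S^c}\|=\sum_{t\le\ell}(d-|\PP^*_t|)$. So one of $J=S$ and $J=S^c$ satisfies
$$c+\|\sigma^*_J\|\ge\sum_{t\le\ell}\Big(c_t+\frac{d-|\PP^*_t|}{2}\Big).$$
If $c_t\le2$, then $|\PP^*_t|\le2c_t$, and the summand is at least $d/2$. If $c_t\ge3$, the summand is at least $3\ge d/2$. This proves (\ref{goal}) in all the remaining cases.
\eproof

\subsection{Proof of Theorem \ref{five}}

Let $u=\lfloor n/2\rfloor$ and $L=\lfloor\sqrt{n/8}\rfloor$. For $x\in G$ put
$$k=x_1+x_2-u,\qquad l=x_1+x_3-u,\qquad y=x_4+x_5.$$
We shall obtain, by successive refinements, colour classes $Z_1\supseteq Z_2\supseteq Z_3\supseteq X$. The set $Z_1$ is a tube of width $L$, and $Z_2$ consists of regularly spaced cross-sections of it. In $X$, the single number $x_4$ encodes both $k$ and $l$. The colours and their rankings will not depend on $n$.

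\bigskip
{\bf The tube.} Two tests make $Z_1=\{x\in G:0\le k<L,\ 0\le l<L\}$ a colour class.

\bigskip
{\bf The cross-sections.} Their number grows with $n$, so we have to reuse colours cyclically. Consider
$$\xi_0=x_1-k-l=y-n+2u,\qquad\xi_1=x_1,$$
$$\xi_2=x_1-k=u-x_2,\qquad\xi_3=x_1-l=u-x_3.$$
Up to an additive constant, $\xi_r$ equals $x(U_r)$, where
$$U_0=\{4,5\},\qquad U_1=\{1\},\qquad U_2=\{1,3,4,5\},\qquad U_3=\{1,2,4,5\}.$$
Read the indices of $\xi$ and $U$ modulo $4$. On $Z_1$, any two of the $\xi_r$ differ by at most $2L-2$. So for all $r\in\mathbb Z$ and $x\in Z_1$,
\begin{equation}\label{walls}
\xi_{r+1}(x)\ge2L(r+1)\quad\Longrightarrow\quad\xi_r(x)\ge2Lr+2.
\end{equation}
Let $\pi(x)$ be the largest integer $r$ with $\xi_r(x)\ge2Lr$. By (\ref{walls}), this inequality holds exactly for $r\le\pi(x)$. A move changes each $\xi_r$ by at most $1$, so by (\ref{walls}) again a move within $Z_1$ changes $\pi$ by at most $1$.

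If a move to $i$ raises $\pi$ from $r-1$ to $r$, it raises $\xi_r$, and so $i\in U_r$. If it lowers $\pi$ from $r$ to $r-1$, then $i\notin U_r$. Thus $\pi$ modulo $4$ is a colouring of $Z_1$, provided that type $i$ ranks the residue $r$ above the residue $r-1$ exactly when $i\in U_r$. These requirements orient the edges of a cycle of length four. Each type belongs to some, but not all, of the sets $U_r$. Its orientation is therefore acyclic and extends to a linear order. We refine $Z_1$ by this colouring.

Moves within the class of residue $0$ leave $\pi$ unchanged. Refine this class according to whether $\xi_0=2L\pi$ or $\xi_0>2L\pi$. This is monotone if types $4,5$ prefer the second case and types $1,2,3$ the first. By (\ref{walls}), the first case is the set
$$Z_2=\{x\in Z_1:\ \xi_0(x)\mbox{ is a multiple of }8L\}.$$
Moves within $Z_2$ leave $y$ unchanged, so they stay inside $\{1,2,3\}$ or inside $\{4,5\}$.

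\bigskip
{\bf The encoding.} Refine $Z_2$ by the sign of $\lfloor x_4/L\rfloor-k$. Within $Z_2$, this quantity weakly increases under moves to $3$ or $4$, and weakly decreases under moves to $1$, $2$ or $5$. So the refinement is monotone if types $3,4$ prefer higher signs and the others prefer lower signs. Let $Z_3$ be the class of sign zero. A move within $Z_2$ that involves type $3$ changes $k$ but not $x_4$. Hence moves within $Z_3$ stay inside $\{1,2\}$ or inside $\{4,5\}$.

Refine $Z_3$ by the sign of $x_4-Lk-l$. Within $Z_3$, this quantity increases by one under moves to $2$ or $4$, and decreases by one under moves to $1$ or $5$. So the refinement is monotone if types $2,4$ prefer higher signs and the others prefer lower signs. No move joins two points of the class $X$ of sign zero.

\bigskip
{\bf The size of $X$.} Choose integers $k,l\in[0,L)$ and $y\in[n/8,n/4]$ such that $8L$ divides $y-n+2u$, and put
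$$x_1=y-n+2u+k+l,\qquad x_2=n-u-y-l,\qquad x_3=n-u-y-k,$$
$$x_4=Lk+l,\qquad x_5=y-x_4.$$
These numbers sum to $n$. For large $n$ they are nonnegative, because $x_1\ge y-1$, $x_2,x_3\ge n/4-L$, and $x_4<L^2\le y$. They give a point of $X$ with the prescribed values of $k,l,y$. Therefore
$$|X|\ge L^2\Big\lfloor\frac{n}{64L}\Big\rfloor,$$
which is of order $n^{3/2}$. Proposition \ref{free} completes the proof.
\eproof

\end{document}
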